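# Minimax estimation of the conditional density under an arbitrary univariate design, and the limits of product models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density π of a possibly censored response given a covariate in [0,1] with an arbitrary law μ. The censoring is independent and its survival function is bounded below on the estimation interval. The loss is the squared empirical norm, and π is bounded and lies in a ball of $B^{(\alpha_1,\alpha_2)}_{2,\infty}$ with $\alpha_1>1/2$. We determine the minimax risk for every μ, up to constants free of μ and n, and attain it with one adaptive estimator. Let $\bar\alpha$ be the harmonic mean of the regularities. If $\bar\alpha>1$, the rate $n^{-\bar\alpha/(\bar\alpha+1)}$ of Brunel, Comte and Lacour (2007) is attainable for every design. If $\bar\alpha<1$, it is attainable exactly when μ has a density in the Lorentz space $L^{1/\bar\alpha,\,1/(1+\bar\alpha)}$. If $\bar\alpha=1$, the worst design costs a factor $\sqrt{\log n}$. Least squares on nested product models is more limited. Without censoring, and for μ not purely singular, the best such model attains the rate only if μ has a bounded density, and one atom costs a power of n.

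**AMS subject classification.** 62G07, 62N02, 62C20.

**Keywords.** Adaptive estimation. Censored data. Conditional density. Irregular design. Minimax lower bound.

## 1. Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$. Write μ for the law of X and $\pi(x,\cdot)$ for the density of Y given $X=x$. Brunel, Comte and Lacour (2007), hereafter BCL, estimate π by penalized least squares on product spaces $F_{m_1}\otimes H_{m_2}$, with Kaplan–Meier weights when Y is censored. For uncensored data and bounded $\pi\in B^{(\alpha_1,\alpha_2)}_{2,\infty}$ with $\alpha_1,\alpha_2>1/2$, their risk in empirical norm is at most of order
$$\varepsilon_n=n^{-\bar\alpha/(\bar\alpha+1)},\qquad 2/\bar\alpha=1/\alpha_1+1/\alpha_2 .$$
They assume that μ has a density bounded above and away from zero.

This assumption excludes rounded covariates, exposures with a mass at zero, and densities with a pole. Neither the contrast nor the loss needs a design density, so one may hope to remove it. We determine how far it can be relaxed, both for the estimation problem and for the method. The two answers differ.

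For the problem, we give a formula for the order of the minimax risk under every μ, when $\alpha_1>1/2$. An estimator that knows neither μ nor the regularity attains it, with or without censoring. The formula shows a transition at $\bar\alpha=1$. Above this value no design is harder than the uniform one, up to constants. Below it, the rate $\varepsilon_n$ survives exactly under a Lorentz condition on the design density.

For the method, the upper bound on the design density is necessary at every regularity, unless μ is purely singular. This remains true if the nested spaces are built from the covariates and the model is chosen by an oracle.

Earlier rates over Besov classes restrict the design. Akakpo and Lacour (2011) extend the least squares approach to irregular partitions, with a design density bounded above and below. Sart (2017), in Hellinger loss, allows any design for Hölder classes but assumes a bounded design density for Besov classes. Efromovich (2007) finds sharp constants for regular designs, and Chagny (2013) places the smoothness on a function warped by the design. Bilodeau, Foster and Roy (2023) characterize the Kullback–Leibler risk under the worst design by an empirical entropy, up to logarithms. For linear models with Gaussian noise, Pathak, Wainwright and Xiao (2024) give a variational formula for the minimax risk over an ellipsoid under any design. To our knowledge, the formula below, the Lorentz criterion, the critical logarithm and the lower bound for product models are new. Our approximation argument uses the idea, due to Birman and Solomyak (1967), of refining a partition according to the measure.

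Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 contains the proofs.

## 2. Model and assumptions

### 2.1. Model

The covariate takes values in [0,1] and Y is positive. The censoring times $C_i\in(0,\infty]$ are i.i.d. and independent of the pairs $(X_i,Y_i)$, and $\bar G(y)=P(C_1\ge y)$. We observe
$$X_i,\qquad Z_i=Y_i\wedge C_i,\qquad \delta_i=1_{\{Y_i\le C_i\}},\qquad 1\le i\le n,$$
with $n\ge2$. The uncensored case is $C_i=\infty$.

We estimate π on $A=[0,1]^2$, and all norms refer to restrictions to A. Let λ be Lebesgue measure on [0,1] and $\mathbb H=L^2(\lambda)$. We view a function t on A as the map $x\mapsto t(x)=t(x,\cdot)\in\mathbb H$, and set
$$\|t\|_n^2=\frac1n\sum_{i=1}^n\|t(X_i)\|_{\mathbb H}^2,\qquad \|t\|_\mu^2=\int\|t(x)\|^2_{\mathbb H}\,\mu(dx),\qquad \|t\|=\|t\|_\lambda .$$
The loss is $\|\cdot\|_n^2$, as in BCL.

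### 2.2. Assumptions on the variables

We keep two assumptions of BCL, with their labels, and drop their assumption [A2] on μ.

**[A1]** $\pi\le M$ on A, where $M\ge2$.

**[A3]** $\bar G(1)\ge c_G>0$.

Fix an integer $r\ge1$, a radius $L>0$, and regularities $1/2<\alpha_1<r$ and $0<\alpha_2<r$. Let $\omega_{r,i}(\pi,t)$ be the $L^2(A)$ modulus of smoothness of order r in direction i. The class Σ consists of the conditional densities that satisfy [A1] and
$$\omega_{r,i}(\pi,t)\le Lt^{\alpha_i}\qquad(t>0,\ i=1,2),$$
and for which $x\mapsto\pi(x)\in\mathbb H$ is continuous. Since $\alpha_1>1/2$, continuity only selects a version of π on A, which is needed when μ is singular. The minimax risk is
$$R_n(\mu)=\inf_{\hat\pi}\sup_{\pi\in\Sigma}E\|\hat\pi-\pi\|_n^2 .$$

Unless stated otherwise, positive constants c and C, and those implicit in $\asymp$, depend only on $r,\alpha_1,\alpha_2,L,M,c_G$.

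### 2.3. The models

Let $\mathcal D_l$ be the partition of [0,1] into $2^l$ dyadic intervals, called cells, the last one being closed. Write $l(I)$ for the level of a cell I. Consider the functions that are polynomials of degree less than r on each cell of $\mathcal D_l$. We denote the Lebesgue orthogonal projection on them by $Q_l$ when it acts on x, and by $\Pi_l$ when it acts on y. With $\Pi_{-1}=0$, put
$$W_j=(\Pi_j-\Pi_{j-1})\mathbb H,\qquad \pi_j=(\Pi_j-\Pi_{j-1})\pi .$$

Let $\mathcal M$ be the set of finite, possibly empty, families of disjoint cells. For $m\in\mathcal M$, let $F(m)$ be the space of functions that are polynomials of degree less than r on each $I\in m$ and vanish elsewhere. Our models and their weights are
$$S_{j,m}=F(m)\otimes W_j,\qquad D_j(m)=\sum_{I\in m}\Big(1+\frac{l(I)}{j+1}\Big).$$
A different family m will be selected at each resolution j of the response.

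## 3. Estimation procedure

### 3.1. Definition of the contrast

Split the indices into two sets $\mathcal N_1,\mathcal N_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $d_e(s)$ count the observations in $\mathcal N_e$ censored at s, and let $R_e(s)=d_e(s)+\#\{i\in\mathcal N_e:Z_i>s\}$. We estimate $\bar G$ on each half by the modified Kaplan–Meier estimator of Lo, Mack and Wang (1989):
$$\hat G_e(y)=\prod_{s<y}\Big(1-\frac{d_e(s)}{R_e(s)+1}\Big).$$
For $i\in\mathcal N_e$, set $\hat w_i=\delta_i1_{\{Z_i\le1\}}/\hat G_{3-e}(Z_i)$. With these weights we use the contrast of BCL:
$$\gamma_n(t)=\|t\|_n^2-\frac2n\sum_{i=1}^n\hat w_i\,t(X_i,Z_i).$$

### 3.2. Definition of the estimator

Let $\hat c=\hat G_1(1)\wedge\hat G_2(1)$ and
$$\mathrm{pen}_j(m)=\kappa r^3\hat c^{-2}\,\frac{(2^j\vee\log n)D_j(m)}{n}.$$
We take $\kappa=6272$, a value that has not been optimized. For each j with $2^j\le n$, let $(\hat m_j,\tilde\pi_j)$ minimize $\gamma_n(t)+\mathrm{pen}_j(m)$ over $m\in\mathcal M$ and $t\in S_{j,m}$. The estimator is
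$$\tilde\pi=\sum_{2^j\le n}\tilde\pi_j .$$
The minimum exists, because $\gamma_n$ is bounded below on $W_j$-valued functions and only finitely many m have a penalty below a given number. The construction uses only r and the data.

**Proposition 1.** *Assume [A1] and [A3], and let $0<\eta<1$. For every μ,*
$$E\|\tilde\pi-\pi\|_n^2\le C\sum_{2^j\le n}\ \inf_{m\in\mathcal M,\,t\in S_{j,m}}\Big\{\|\pi_j-t\|_\mu^2+\frac{(2^j\vee\log n)D_j(m)}n\Big\}+\sum_{2^j>n}\|\pi_j\|_\mu^2+Cn^{\eta-1},$$
*where C depends only on $r,M,c_G,\eta$.*

## 4. Main results

### 4.1. The minimax risk for a given design

Put
$$\nu=2\alpha_1-1,\qquad\theta=\alpha_1/\alpha_2,\qquad v_l=2^{l\theta}/n,\qquad b_l=2^{-l\nu},$$
so that $\bar\alpha=(1+\nu)/(1+\theta)$. Let $\mu_l(1)\ge\dots\ge\mu_l(2^l)$ be the ordered masses of the cells of $\mathcal D_l$, and let $\mu_l(2^l+1)=0$. Define
$$\rho_l=\min_{0\le K\le2^l}\{Kv_l+b_l\,\mu_l(K+1)\},\qquad\Psi_n(\mu)=\sum_{l\ge0}\rho_l .\tag{1}$$
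The term $Kv_l$ is the variance paid for estimating at scale l on the K heaviest cells. The other term bounds the squared bias on the remaining cells.

**Theorem 1.** *Assume [A3], and let Σ be as in Section 2.2. For every $n\ge2$ and every probability μ on [0,1],*
$$c\,\Psi_n(\mu)\le R_n(\mu)\le\sup_{\pi\in\Sigma}E\|\tilde\pi-\pi\|_n^2\le C\,\Psi_n(\mu).$$
*The lower bound also holds for estimators that know μ and observe all the $Y_i$.*

Thus censoring, ignorance of μ and adaptation to regularities below r together cost only a constant.

### 4.2. Designs that preserve the usual rate

Let f be the density of the absolutely continuous part of μ, and define
$$J(f)=\int_0^\infty\Big(\frac{\lambda(f>t)}t\Big)^{\bar\alpha/(\bar\alpha+1)}dt .$$
This is finite exactly when f belongs to the Lorentz space $L^{1/\bar\alpha,\,1/(1+\bar\alpha)}$.

**Theorem 2.** *Under the assumptions of Theorem 1, fix μ.*

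*(i) If $\bar\alpha>1$, or if $\bar\alpha<1$ and μ is absolutely continuous, then*
$$cJ(f)\le\liminf_n\frac{R_n(\mu)}{\varepsilon_n}\le\limsup_n\frac{R_n(\mu)}{\varepsilon_n}\le CJ(f).$$
*When $\bar\alpha>1$, $J(f)$ is always finite.*

*(ii) If $\bar\alpha<1$ and μ is not absolutely continuous, then $R_n(\mu)/\varepsilon_n\to\infty$.*

*In particular, for $\bar\alpha<1$, $R_n(\mu)=O(\varepsilon_n)$ if and only if μ has a density in $L^{1/\bar\alpha,\,1/(1+\bar\alpha)}$.*

For $\bar\alpha=1$ the question is decided by (1), and we do not give a simpler criterion. The worst design can be treated in all three cases.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\sup_\mu R_n(\mu)\asymp\begin{cases}n^{-\bar\alpha/(\bar\alpha+1)}&\text{if }\bar\alpha>1,\\ \sqrt{(\log n)/n}&\text{if }\bar\alpha=1,\\ n^{-\nu/(\nu+\theta)}&\text{if }\bar\alpha<1.\end{cases}$$

The first rate is the one suggested by the sup-norm entropy of the class. The third is the univariate rate for regularity $\alpha_2(1-1/(2\alpha_1))$, which is the regularity of $\pi(x,\cdot)$ given by the trace theorem (Nikol'skii, 1975). The logarithm in the second comes from a design, depending on n, that mixes about $\log n$ scales.

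### 4.3. Product models

In this subsection there is no censoring. Fix $\phi\ge r^2$. A *product collection* consists of two nested families $F_1\subset F_2\subset\cdots$ and $H_1\subset H_2\subset\cdots$ of finite-dimensional spaces of functions on [0,1], such that
$$\|u\|_\infty^2\le\phi\,\dim(H_k)\,\|u\|^2_{\mathbb H}\qquad\text{for all }u\in H_k .$$
This covers every collection that satisfies [M2] and [M3] of BCL with $\phi_2\le\phi$. The spaces may depend on n, μ and Σ, and measurably on $X_1,\dots,X_n$. Let $\hat\pi_m$ minimize $\gamma_n$ on $F_{m_1}\otimes H_{m_2}$, and put
$$R_n^\otimes(\mu)=\inf_{\text{product collections}}\ \sup_{\pi\in\Sigma}\ E\inf_m\|\hat\pi_m-\pi\|_n^2 .$$
This bounds from below the maximal risk of any rule that selects among the $\hat\pi_m$, whatever the penalty.

**Theorem 3.** *Let Σ be as in Section 2.2, and fix a design μ that is not purely singular. Constants may also depend on μ and φ.*

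*(i) If μ has a bounded density, then $R_n^\otimes(\mu)=O(\varepsilon_n)$. Otherwise $R_n^\otimes(\mu)/\varepsilon_n\to\infty$.*

*(ii) If μ has an atom, then for large n*
$$R_n^\otimes(\mu)\ge cn^{-\beta},\qquad\frac1\beta=1+\frac1{2\alpha_1}+\frac\theta\nu .$$
*This order is exact when μ has mass 1/2 at zero and is uniform otherwise.*

The exponent β is strictly smaller than both $\bar\alpha/(\bar\alpha+1)$ and $\nu/(\nu+\theta)$. By Corollary 1, product models lose a power of n in case (ii), at every regularity considered here.

## 5. Examples

**Example 1: a mass at zero.** Let μ have mass 1/2 at zero and be uniform otherwise, and take $\alpha_1=\alpha_2=2$. Then $R_n(\mu)\asymp n^{-2/3}$, whereas $R^\otimes_n(\mu)\asymp n^{-12/19}$. The atom requires a fine resolution in y, and a product model must use that resolution at every x.

**Example 2: a pole.** Let μ have density $f(x)=\tau x^{\tau-1}$ with $0<\tau<1$. Product models miss the rate $\varepsilon_n$ at every regularity. For large t we have $\lambda(f>t)\asymp t^{-1/(1-\tau)}$, so $J(f)<\infty$ exactly when $\bar\alpha>1-\tau$. For $\tau=0.3$ and $\alpha_1=\alpha_2=0.6$, no estimator attains $\varepsilon_n$, although these regularities are within the range treated by BCL.

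**Example 3: a rounded covariate.** Let μ be uniform on $\{0,1/K,\dots,(K-1)/K\}$, with K a power of 2. Then $\rho_l=\min\{(2^l\wedge K)v_l,\ b_l/(2^l\wedge K)\}$. Hence
$$R_n(\mu)\asymp K^{(\nu-\theta)/(\nu+\theta)}\,n^{-\nu/(\nu+\theta)}\qquad\text{if }K\le n^{1/(2+\nu+\theta)},$$
and $R_n(\mu)\asymp\varepsilon_n$ for larger K. Having fewer covariate values makes estimation easier when $\bar\alpha>1$ and harder when $\bar\alpha<1$.

## 6. Proofs

For $u\in\mathbb H^n$, write $|u|^2=\sum_i\|u_i\|_{\mathbb H}^2$. We identify a function t with the vector $(t(X_i))_i$, so that $|t|^2=n\|t\|_n^2$. An $n\times n$ matrix acts on the index i. We often use that a polynomial p of degree less than r on an interval I satisfies $\sup_Ip^2\le r^2\lambda(I)^{-1}\int_Ip^2$. The same holds for $\mathbb H$-valued polynomials.

### 6.1. Proof of Proposition 1

The first lemma controls the weights.

**Lemma 1.** *For every $s>0$, $E\hat G_e(1)^{-s}\le C(s,c_G)$. For $y\le1$,*
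$$E(\hat G_e(y)-\bar G(y))^2\le \frac{C}{nP(Y>y)} .$$

*Proof.* Use only the indices in $\mathcal N_e$, and condition on the $Y_i$. Let $0=s_0<\dots<s_N=y$ consist of 0, y and the $Y_i$ between them. Put $q_k=\bar G(s_k)/\bar G(s_{k-1})$ and
$$R_k=\#\{i:Y_i>s_{k-1},\,C_i\ge s_{k-1}\},\qquad R_k'=\#\{i:Y_i>s_{k-1},\,C_i\ge s_k\}.$$
Given the previous steps, $R_k'$ is binomial with parameters $(R_k,q_k)$. The product defining $\hat G_e$ telescopes on each $[s_{k-1},s_k)$. Thus $\hat G_e(y)=\prod_k\hat q_k$, where $\hat q_k=(R_k'+1)/(R_k+1)$.

If $R'$ is binomial $(R,q)$ and $p\ge1$ is an integer, then
$$E\prod_{h=1}^p\frac{R+h}{R'+h}=\sum_{k=0}^R\binom{R+p}{k+p}q^k(1-q)^{R-k}\le q^{-p}.$$
Moreover $\frac{R+h}{R'+h}\ge(\frac{R+1}{R'+1})^{1/h}$, because $1/(x+h)\ge1/(h(x+1))$ for $x\ge 0$. Successive conditioning gives $E\hat G_e(y)^{-(1+1/2+\dots+1/p)}\le c_G^{-p}$. The first claim follows, since the harmonic series diverges.

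Next, $\hat G_e(y)-\bar G(y)=\sum_ka_k(\hat q_k-q_k)$, where $a_k=\prod_{h<k}\hat q_h\prod_{h>k}q_h\in[0,1]$ is predictable. The conditional mean and variance of $\hat q_k-q_k$ both lie in $[0,(1-q_k)/(R_k+1)]$. Also $\sum_k(1-q_k)\le\log(1/c_G)$ and $R_k\ge R_*:=\#\{i:Y_i>y,\,C_i\ge y\}$. Separating the martingale from the drift bounds the second moment by $CE(R_*+1)^{-1}$. Unconditionally, $R_*$ is binomial with success probability at least $c_GP(Y>y)$. This gives the second claim. □

For $i\in\mathcal N_e$, let $\pi_i^*(y)=\pi(X_i,y)\bar G(y)/\hat G_{3-e}(y)$. Hölder's inequality, Lemma 1 and $|\hat G_e-\bar G|\le1$ give
$$E(\bar G(y)/\hat G_e(y)-1)^2\le C\,(nP(Y>y))^{\eta-1}.$$
Let $f_Y$ be the density of Y. Since $X_i$ is independent of the other half of the sample,
$$E\|\pi_i^*-\pi(X_i)\|_{\mathbb H}^2\le CM\int_0^1f_Y(y)\,(nP(Y>y))^{\eta-1}dy\le Cn^{\eta-1}.\tag{2}$$

The second lemma is a deviation bound. Its proof combines the martingale treatment of Hilbert norms, as in Pinelis (1994), with the matrix recursion used for self-normalized sums.

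**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent vectors in a Euclidean space, with $\|\xi_i\|\le\Gamma$ and $Ee^{\langle t,\xi_i\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all t. If P is an orthogonal projector of $\mathbb R^n$ of rank D, then for $x\ge0$,*
$$\Pr\big(|P\xi|^2>2\Gamma^2D+4\sigma^2x\big)\le e^{-x}.$$

*Proof.* Write $P_{ii'}=u_i^\top u_{i'}$, with $u_i\in\mathbb R^D$ and $\sum_iu_iu_i^\top=I_D$. Set
$$S_k=\sum_{i\le k}u_i\xi_i^\top,\qquad A_k=\frac1{2\sigma^2}\Big(I_D+\sum_{i\le k}u_iu_i^\top\Big)^{-1},\qquad T_k=\mathrm{tr}(S_k^\top A_kS_k).$$
Then $T_0=0$, $T_n=|P\xi|^2/(4\sigma^2)$, and
$$T_k=\mathrm{tr}(S_{k-1}^\top A_kS_{k-1})+2\langle S_{k-1}^\top A_ku_k,\xi_k\rangle+u_k^\top A_ku_k\,\|\xi_k\|^2 .$$
The Sherman–Morrison formula gives $A_k+2\sigma^2A_ku_ku_k^\top A_k\preceq A_{k-1}$. Therefore
$$E[e^{T_k}\mid\xi_1,\dots,\xi_{k-1}]\le\exp\{T_{k-1}+\Gamma^2\|u_k\|^2/(2\sigma^2)\}.$$
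So $Ee^{T_n}\le e^{\Gamma^2D/(2\sigma^2)}$, and Markov's inequality concludes. □

Fix j. The reproducing kernel $k_j$ of $W_j$ satisfies $\|k_j(y,\cdot)\|^2_{\mathbb H}\le r^22^j$. With $U_i=\hat w_ik_j(Z_i,\cdot)$, we have $n\gamma_n(t)=|U-t|^2-|U|^2$ for every $W_j$-valued t. In particular $\|\tilde\pi\|_n^2\le2r^2\hat c^{-2}n$, which settles bounded n by Lemma 1. We may therefore assume that $(j+1)2^j\le\log n$ whenever $2^j<M^2$.

Let $h_i$ be the projection of $\pi^*_i$ on $W_j$. Write $U-h=\xi=\xi^1+\xi^2$, where $\xi^e$ is supported on $\mathcal N_e$. Condition on all the covariates and on the observations in $\mathcal N_{3-e}$. The $\xi_i^e$ are then independent and centered, and for unit vectors t,
$$\|\xi_i^e\|_{\mathbb H}^2\le\Gamma^2:=4r^22^j\hat G_{3-e}(1)^{-2},\qquad E\langle t,\xi^e_i\rangle^2\le p\,\Gamma^2,\qquad p=M2^{-j-2}.$$

A centered variable ζ with $|\zeta|\le1$ and $E\zeta^2\le p<1$ satisfies
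$$\log Ee^{s\zeta}\le\min\{|s|,\ ps^2e^{|s|}/2\}\le2s^2/\log(1/p).$$
The last step follows by separating the cases at $|s|=\frac12\log(1/p)$. If $2^j\ge M^2$, then $\log(1/p)\ge(j+1)/3$, so Lemma 2 applies with $\sigma^2=12\Gamma^2/(j+1)$. Otherwise it applies with $\sigma^2=\Gamma^2$, by Hoeffding's lemma. In both cases, with $B=4r^2\hat c^{-2}(2^j\vee\log n)$,
$$\Gamma^2\le B,\qquad\sigma^2\le12B/(j+1),\qquad\sigma^2\le12\Gamma^2 .$$

Fix m and $t\in S_{j,m}$. For $m'\in\mathcal M$, put $D'=D_j(m)+D_j(m')$. Let $P_{m'}$ project on the vectors of values of $F(m)+F(m')$ at the design points. Its rank is at most $rD'$. Integrating Lemma 2 from $x=2(j+1)D'$ and using Lemma 1 gives
$$E\big(|P_{m'}\xi^e|^2-98rBD'\big)_+\le C2^je^{-2(j+1)D'}.$$
The left side is zero if m and m′ are both empty. The sum of $e^{-2(j+1+l(I))}$ over all cells is at most $Ce^{-2j}$. Hence the sum of $e^{-2(j+1)D'}$ over the remaining m′ is also at most $Ce^{-2j}$. As $n\,\mathrm{pen}_j(m)=16\cdot98\,rBD_j(m)$, the variable
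$$\Delta_j=\sup_{m'}\big(4|P_{m'}\xi|^2-n\,\mathrm{pen}_j(m)-n\,\mathrm{pen}_j(m')\big)_+$$
satisfies $E\Delta_j\le C2^je^{-2j}$.

By the definition of $\tilde\pi_j$,
$$|h-\tilde\pi_j|^2\le|h-t|^2+2\langle\xi,\tilde\pi_j-t\rangle+n\,\mathrm{pen}_j(m)-n\,\mathrm{pen}_j(\hat m_j).$$
The cross term is at most $4|P_{\hat m_j}\xi|^2+\frac12|h-\tilde\pi_j|^2+\frac12|h-t|^2$. It follows that
$$|\pi_j-\tilde\pi_j|^2\le12|\pi_j-t|^2+14|\pi_j-h|^2+8n\,\mathrm{pen}_j(m)+4\Delta_j .$$
Divide by n, take expectations and sum over j, using the orthogonality of the $W_j$. The terms $|\pi_j-h|^2$ are controlled together by (2), and $E\hat c^{-2}\le C$. □

### 6.2. Proof of Theorem 1: upper bound

For $g:[0,1]\to\mathbb H$, let $[g]_l^2=\sum_{I\in\mathcal D_l}\sup_{x\in I}\|g(x)\|^2_{\mathbb H}$. Put $l_j=\lceil j/\theta\rceil$.

**Lemma 3.** *For $\pi\in\Sigma$ and all $j,l\ge0$,*
$$\|\pi-Q_l\pi\|\le C2^{-l\alpha_1},\qquad\|\pi-\Pi_j\pi\|\le C2^{-j\alpha_2},\tag{3}$$
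$$[\pi_j-Q_l\pi_j]_l^2\le Cb_l,\qquad[\pi_j]_{l_j}^2\le Cb_{l_j}.\tag{4}$$

*Proof.* We use Whitney's theorem in averaged form (DeVore and Lorentz, 1993, Chapter 6). It bounds the squared $L^2(I)$ distance from g to the polynomials of degree less than r by
$$C_r\lambda(I)^{-1}\int_0^{\lambda(I)/r}\int_{\{x:\ x,\,x+rh\in I\}}|\Delta_h^rg(x)|^2\,dx\,dh ,$$
where $\Delta_h^r$ is the rth difference. Summing over cells and integrating in the other variable gives (3).

The norm $[\cdot]_l$ increases with l, and $[Q_lg]_l\le r2^{l/2}\|Q_lg\|$. Thus $[Q_{k+1}\pi-Q_k\pi]_l\le C2^{-k\nu/2}$ for $k\ge l$. By continuity, $Q_k\pi\to\pi$ uniformly as an $\mathbb H$-valued function. Summing over k gives $[\pi-Q_l\pi]_l^2\le Cb_l$. Projections in y commute with $Q_l$ and contract $\mathbb H$, which proves the first part of (4). The second follows from it and from
$$[Q_{l_j}\pi_j]_{l_j}^2\le r^22^{l_j}\|\pi_j\|^2\le C2^{l_j-2j\alpha_2}\le Cb_{l_j}.\qquad\square$$

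Let $K_l$ attain the minimum in (1). Call the $K_l$ cells of largest mass in $\mathcal D_l$ *heavy*, and the others *light*. Then
$$K_lv_l\le\rho_l,\qquad b_l\mu(I)\le\rho_l\quad\text{for light }I\in\mathcal D_l,\tag{5}$$
and $K_l=0$ as soon as $v_l>1$.

Fix j. For $k\ge0$, let $\mathcal S_k$ be the set of light cells of level $l_j+k$ whose ancestors at levels $l_j,\dots,l_j+k-1$ are all heavy. Together these sets form a finite partition of [0,1], and $\#\mathcal S_k\le2K_{l_j+k-1}$ for $k\ge1$.

For $k\ge1$, split each cell of $\mathcal S_k$ into $2^{t_k}$ equal cells, where $t_k=\lfloor k\theta/2\rfloor$. Let $m_j$ be the family of all cells so obtained. Define $g_j\in S_{j,m_j}$ as $Q_{l_j+k+t_k}\pi_j$ on the cells of $\mathcal S_k$ for $k\ge1$, and as zero on those of $\mathcal S_0$. If $2^j>n$, then $m_j$ is empty and $g_j=0$.

By (4) and (5), and since $l_j\le C(j+1)$,
$$\|\pi_j-g_j\|_\mu^2\le C\sum_{k\ge0}2^{-t_k\nu}\rho_{l_j+k},$$
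$$\frac{D_j(m_j)}n\le\frac Cn\sum_{k\ge1}k\,2^{k\theta/2}K_{l_j+k-1}\le C2^{-j}\sum_{k\ge1}k\,2^{-k\theta/2}\rho_{l_j+k-1}.\tag{6}$$
Each integer equals $l_j$ for at most $\theta+1$ values of j. Therefore
$$\sum_{j\ge0}\Big\{\|\pi_j-g_j\|^2_\mu+\frac{2^jD_j(m_j)}n\Big\}\le C\Psi_n(\mu).$$

When $2^j<\log n$, we must multiply (6) by $\log n$ instead of $2^j$. The terms with $2^{k\theta/4}\ge\log n$ still sum to at most $C\Psi_n(\mu)$. In the other terms, j and k are $O(\log\log n)$. As $K_l\le2^l$, they contribute at most $C(\log n)^C/n$.

Finally, $\rho_l\ge\min(v_l,2^{-l}b_l)$, so $\Psi_n(\mu)\ge cn^{-2\alpha_2/(2\alpha_2+1)}$ for every μ. Proposition 1 with $\eta=1/(2\alpha_2+1)$ now gives the upper bound. □

### 6.3. Proof of Theorem 1: lower bound

Let ψ be an orthonormal wavelet of class $C^r$ supported in $[0,S]$, with S an integer (Daubechies, 1992). Choose an integer $j_*$ with $2^{j_*}\ge S$. Put $N_l=2^{\lceil l\theta\rceil}$, $j(l)=\lceil l\theta\rceil+j_*$, and
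$$\psi_{l,k}(y)=2^{j(l)/2}\psi(2^{j(l)}y-Sk),\qquad0\le k<N_l .$$
For fixed l, these functions have integral zero and non-overlapping supports in [0,1].

Let χ be a smooth function with values in [0,1], equal to 1 on [0,1] and to 0 outside $(-1,2)$. For the cell $I\in\mathcal D_l$ with left endpoint $i2^{-l}$, put $\chi_I(x)=\chi(2^lx-i)$. Call a family of cells in $\mathcal D_l$ *separated* if their indices i are congruent modulo 3. The corresponding $\chi_I$ do not overlap.

**Lemma 4.** *There is $c_0>0$ with the following property. Let the families $\mathcal J_l\subset\mathcal D_l$ be separated, and let all coefficients ζ lie in $[-1,1]$. Let u be a finite sum, over distinct levels l, of functions $u_l$ of either form*
$$\sum_{I\in\mathcal J_l}\sum_{k<N_l}\zeta_{I,k}\,a_IN_l^{-1/2}\chi_I\otimes\psi_{l,k}\quad\text{with }\sum_{I\in\mathcal J_l}a_I^2\le c_0b_l,$$
$$\sqrt{c_0}\,2^{-l\alpha_1}\sum_{I\in\mathcal J_l}\zeta_I\,\chi_I\otimes\psi_{0,0}.$$
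*Then $\|u\|_\infty\le1/4$ and $\omega_{r,i}(u,t)\le Lt^{\alpha_i}/2$ for $i=1,2$.*

*Proof.* In both cases $\|u_l\|_\infty\le C\sqrt{c_0b_l}$, which is summable in l. Also
$$\|u_l\|+2^{-lr}\|\partial_x^ru_l\|+2^{-l\theta r}\|\partial_y^ru_l\|\le C\sqrt{c_0}\,2^{-l\alpha_1}.$$
The two moduli of u are therefore bounded by $C\sqrt{c_0}$ times
$$\sum_l2^{-l\alpha_1}\big(1\wedge t2^l\big)^r\le Ct^{\alpha_1}\qquad\text{and}\qquad\sum_l2^{-l\theta\alpha_2}\big(1\wedge t2^{l\theta}\big)^r\le Ct^{\alpha_2},$$
respectively. Take $c_0$ small. □

Choose a finite set Λ of levels, congruent modulo $\lceil1/\theta\rceil$, such that $\sum_{l\in\Lambda}\rho_l\ge c\Psi_n(\mu)$. The integers $j(l)$, $l\in\Lambda$, are distinct.

For $l\in\Lambda$, let $K=\lfloor\rho_l/(2v_l)\rfloor+1$. Since $\rho_l\le2^lv_l$, we have $K\le2^l$. Using $K-1$ in (1) gives $b_l\mu_l(K)\ge\rho_l/2>0$. Among the K heaviest cells, choose a separated family $\mathcal J_l$ of at least $K/3$ cells. With $c_1=c_0\wedge(1/32)$, define $a_I>0$ by
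$$a_I^2\int\chi_I^2\,d\mu=\frac{c_1\rho_l}{2K}\le c_1v_l .$$
As $\int\chi_I^2d\mu\ge\mu_l(K)$, we have $\sum_{I\in\mathcal J_l}a_I^2\le c_1b_l$.

Let e range over all the functions $a_IN_l^{-1/2}\chi_I\otimes\psi_{l,k}$. They are orthogonal for $\|\cdot\|_n$, whatever the design points, and
$$\sum_e\|e\|_\mu^2\ge\frac{c_1}6\sum_{l\in\Lambda}\rho_l .$$
By Lemma 4, $\pi_\zeta=1_A+\sum_e\zeta_ee$ belongs to Σ for all signs $\zeta_e$, and $\pi_\zeta\ge1/2$ on A.

We apply Assouad's argument conditionally on the design, with the $Y_i$ observed. This suffices, since censored data can be generated from uncensored data. Put $T_e=n\|e\|_n^2$. The Kullback–Leibler divergence between two conditional laws that differ only in $\zeta_e$ is at most $8T_e$. Their total variation distance is thus at most $2\sqrt{T_e}$. Under independent uniform signs, any estimator of $\zeta_e$ has conditional mean squared error at least $1-2\sqrt{T_e}$. By orthogonality,
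$$R_n(\mu)\ge\frac1n\sum_eE\big[T_e(1-2\sqrt{T_e})\big].$$

The variable $T_e$ is a sum of independent terms in $[0,c_1]$, and $ET_e\le c_1nv_l/N_l\le c_1$. So $ET_e^2\le2c_1ET_e$. By the Cauchy–Schwarz inequality, $ET_e^{3/2}\le\sqrt{2c_1}\,ET_e\le ET_e/4$. Therefore
$$R_n(\mu)\ge\tfrac12\sum_e\|e\|_\mu^2\ge c\Psi_n(\mu).\qquad\square$$

### 6.4. Proof of Theorem 2

By Theorem 1 it is enough to study $\Psi_n$. Let $f_l$ equal $2^l\mu(I)$ on each $I\in\mathcal D_l$. By the differentiation theorem for measures, $f_l\to f$ λ-almost everywhere, and $f_l\to\infty$ almost everywhere for the singular part of μ.

Put $\gamma=\bar\alpha/(\bar\alpha+1)$, $q=4^{\alpha_1}>2$ and $z_l=q^l\varepsilon_n$. For $g\ge0$, define
$$\Phi(z,g)=\inf_{t\ge0}\{z^{1/\bar\alpha}\lambda(g>t)+t/z\}.$$
Replacing K in (1) by a threshold gives
$$\rho_l=\inf_{t\ge0}\{2^lv_l\,\lambda(f_l>t)+2^{-l}b_l\,t\}=\varepsilon_n\Phi(z_l,f_l).$$
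For $z\ge\varepsilon_n$, let $l_n(z)$ be the level l with $z_l\le z<z_{l+1}$. Then
$$\frac{\Psi_n(\mu)}{\varepsilon_n}\asymp\int_{\varepsilon_n}^\infty\Phi(z,f_{l_n(z)})\,\frac{dz}z .\tag{7}$$
For fixed z we have $l_n(z)\to\infty$. The integrand tends to $\Phi(z,f)$, because for every $s>0$,
$$|\Phi(z,f_l)-\Phi(z,f)|\le z^{1/\bar\alpha}\lambda(|f_l-f|>s)+s/z .$$

Let $\tau(z)$ be the length of the interval $\{t>0:\lambda(g>t)/t>z^{-1/\gamma}\}$. Comparing the two terms of Φ on either side of $\tau(z)$ gives $\tau(z)/z\le\Phi(z,g)\le2\tau(z)/z$. By Fubini's theorem, $\int_0^\infty\tau(z)z^{-2}dz=J(g)$. Thus
$$J(g)\le\int_0^\infty\Phi(z,g)\,\frac{dz}z\le2J(g).\tag{8}$$
Fatou's lemma in (7) proves the lower bound in (i).

For the upper bound, let $f^\#=\sup_lf_l$. By (8) and dominated convergence, it suffices to show that $J(f^\#)<\infty$. If $\bar\alpha>1$, the maximal inequality $\lambda(f^\#>t)\le1\wedge t^{-1}$ gives
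$$J(f)\le J(f^\#)\le\int_0^1t^{-\gamma}dt+\int_1^\infty t^{-2\gamma}dt\le C .\tag{9}$$
If $\bar\alpha<1$ and μ has density f, we may assume $J(f)<\infty$. The maximal inequality applied to $(f-t)_+$ gives
$$\lambda(f^\#>2t)\le t^{-1}\int(f-t)_+\,d\lambda\le\sum_{i\ge0}2^i\lambda(f>2^it).$$
By subadditivity of $s\mapsto s^\gamma$, we get $J(f^\#)\le CJ(f)\sum_i2^{i(2\gamma-1)}$. This is finite because $\gamma<1/2$, and (i) is proved.

For (ii), suppose that $\Psi_n(\mu)<B\varepsilon_n$ along a subsequence. For such n, $\Phi(z_l,f_l)<B$ at every level. The set $E_l=\{f_l>Bz_l\}$ then satisfies $\lambda(E_l)\le Bz_l^{-1/\bar\alpha}$. Now $E_l\setminus E_{l+1}$ is a union of cells of $\mathcal D_{l+1}$ on which $f_{l+1}\le Bqz_l$, so
$$\mu(E_l\setminus E_{l+1})\le qB^2z_l^{1-1/\bar\alpha}.$$
Since $f_l\le2^l$ and $q>2$, the sets $E_l$ are eventually empty. Summing a geometric series gives $\mu(E_l)\le CB^2z_l^{1-1/\bar\alpha}$. In particular,
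$$\mu(f_{l_n(z)}>Bz)\le CB^2z^{1-1/\bar\alpha}.$$
Letting $n\to\infty$ bounds the singular mass of μ by the right side. Letting $z\to\infty$ shows that this mass is zero. □

### 6.5. Proof of Corollary 1

*Case $\bar\alpha>1$.* By (7)–(9), $\Psi_n(\mu)\le C\varepsilon_n$ for all μ and n. The uniform design has $\rho_l=\min(2^lv_l,2^{-l}b_l)$ and reaches this order.

*Case $\bar\alpha<1$.* Here $\theta>\nu$. Since $\mu_l(K+1)\le1/(K+1)$, we have $\rho_l\le\min(b_l,2\sqrt{v_lb_l})$. The first bound decreases geometrically in l and the second increases geometrically. They meet at order $n^{-\nu/(\nu+\theta)}$. A point mass has $\rho_l=\min(v_l,b_l)$ and reaches this order.

*Case $\bar\alpha=1$.* Here $v_l=1/(nb_l)$. For $0<u<1$, the cells with $b_{l(I)}\mu(I)>u$ form a finite tree $\mathcal T$, whose leaves are disjoint. Every cell of $\mathcal T$ contains a leaf, and $v_l$ grows geometrically. Hence
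$$\sum_{I\in\mathcal T}v_{l(I)}\le C\sum_{\text{leaves}}v_{l(I)}\le C\sum_{\text{leaves}}\frac{\mu(I)}{nu}\le\frac C{nu}.$$
Taking $K=\#(\mathcal T\cap\mathcal D_l)$ in (1) yields
$$\Psi_n(\mu)\le\frac C{nu}+\sum_l(u\wedge b_l)\le\frac C{nu}+Cu\log(2/u).$$
The choice $u=(n\log n)^{-1/2}$ gives the upper bound.

For the lower bound we may take n large. Let Λ be the set of levels with $1\le b_l\sqrt{n/\log n}\le2^l$, so that $\#\Lambda\asymp\log n$. Put $k_l=\lceil b_l\sqrt{n/\log n}\,\rceil$. Let μ be the average, over $l\in\Lambda$, of the uniform laws on $[0,k_l2^{-l}]$. For $l\in\Lambda$ we have $\mu_l(k_l)\ge1/(k_l\#\Lambda)$, and so
$$\rho_l\ge\min\Big\{k_lv_l,\ \frac{b_l}{k_l\,\#\Lambda}\Big\}\ge\frac c{\sqrt{n\log n}} .$$
Summing over Λ concludes. □

### 6.6. Proof of Theorem 3

Let $P_m$ be the orthogonal projection on $F_{m_1}\otimes H_{m_2}$ for $\|\cdot\|_n$. The normal equations give
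$$\|\hat\pi_m-\pi\|_n^2=\|\pi-P_m\pi\|_n^2+V_m,\tag{10}$$
where, extending t by zero outside A,
$$V_m=\sup_{t\in F_{m_1}\otimes H_{m_2},\ \|t\|_n\le1}\Big(\frac1n\sum_it(X_i,Y_i)-\langle t,\pi\rangle_n\Big)^2 .$$
Thus $V_m$ increases with the model. Let k be the reproducing kernel of $H_{m_2}$, and let P project on the vectors of values of $F_{m_1}$. Then
$$nV_m=|P\xi|^2,\qquad\xi_i=k(Y_i,\cdot)-E[k(Y_i,\cdot)\mid X_1,\dots,X_n].\tag{11}$$
Moreover $\|k(y,\cdot)\|_{\mathbb H}^2=k(y,y)\le\phi\dim H_{m_2}$ and $\int_0^1k(y,y)\,dy=\dim H_{m_2}$.

**Upper bounds.** By (11), $EV_m\le\phi\dim F_{m_1}\dim H_{m_2}/n$ for deterministic spaces. Take piecewise polynomials at level l in x and level j in y. If μ has a bounded density, (3) bounds the risk by
$$C\big(2^{-2l\alpha_1}+2^{-2j\alpha_2}+2^{l+j}/n\big),$$
whose minimum is of order $\varepsilon_n$.

For the design with mass 1/2 at zero, add $1_{\{0\}}$ to the space in x. By (4), the additional squared bias is at most $\sum_{j'>j}\|\pi_{j'}(0)\|^2_{\mathbb H}\le C2^{-j\nu/\theta}$. Since $\nu/\theta<2\alpha_2$, optimizing in l and j gives $Cn^{-\beta}$.

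**Lower bounds.** They follow from the next proposition.

**Proposition 2.** *Suppose that μ is not purely singular. Let the levels l and l′ tend to infinity with n, with $n2^{-l}\to\infty$ and $n\mu_{l'}(1)\to\infty$. Then for large n,*
$$R_n^\otimes(\mu)\ge c\min\{2^{-2l\alpha_1},\ b_{l'}\mu_{l'}(1),\ 2^{l+l'\theta}/n\},$$
*where c does not depend on the two sequences of levels.*

*Proof.* We have $f_l\to f$ in measure, and f is not zero. So there is $c_2>0$ such that, for large l, some separated family $\mathcal J\subset\mathcal D_l$ has at least $c_22^l$ cells, each of mass at least $c_22^{-l}$. Let I′ be a heaviest cell of $\mathcal D_{l'}$. Consider
$$\pi=1_A+\sqrt{c_0}\,2^{-l\alpha_1}\sum_{I\in\mathcal J}\zeta_I\,\chi_I\otimes\psi_{0,0}+\sqrt{c_0b_{l'}/N_{l'}}\sum_{k<N_{l'}}\zeta'_k\,\chi_{I'}\otimes\psi_{l',k},$$
with independent coefficients uniform on $[-1,1]$. Lemma 4, applied to each sum, shows that $\pi\in\Sigma$ and $1/2\le\pi\le3/2$ on A.

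By the inequalities of Chebyshev and Markov, the following event has probability tending to one: I′ and at least half of the cells of $\mathcal J$ each receive at least half their expected number of design points. Fix a design in this event, and identify each $F_k$ with its space of values in $\mathbb R^n$.

Put $D=\#\mathcal J/4$ and $d=N_{l'}/2$. Let $F^-$ be the largest $F_k$ of dimension at most D, or $\{0\}$ if there is none. Let $F^+$ be the smallest $F_k$ of dimension greater than D. Define $H^-$ and $H^+$ in the same way with d. Every model satisfies $F_{m_1}\subset F^-$, or satisfies $H_{m_2}\subset H^-$, or contains $F^+\otimes H^+$. By (10),
$$\inf_m\|\hat\pi_m-\pi\|_n^2\ge\min(B_1,B_2,V).$$
Here $B_1$ and $B_2$ are the squared empirical distances from π to $F^-\otimes\mathbb H$ and to $\mathbb R^n\otimes H^-$, and V is the stochastic term of $F^+\otimes H^+$. We set $V=\infty$ if this last model does not exist.

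The squared distances of N orthonormal vectors to a subspace of dimension at most D sum to at least $N-D$. Apply this to the normalized vectors $(\chi_I(X_i))_i$ of the well-filled cells, of which there are at least 2D. Apply it also to the $\psi_{l',k}$, with d in place of D. Since the coefficients are independent and centered, we obtain
$$E_\zeta B_1\ge c2^{-2l\alpha_1},\qquad E_\zeta B_2\ge c\,b_{l'}\mu_{l'}(1).$$
We now use the inequality of Carbery and Wright (2001). For a nonnegative polynomial B of degree at most two and the uniform law on a cube of any dimension, it gives $\Pr(B\le s\,EB)\le C\sqrt s$ when $EB>0$, with C absolute. So, with probability at least 1/2, both $B_1$ and $B_2$ exceed a fixed fraction of these lower bounds.

Now fix the coefficients too, and let $D^+$ and $d^+$ be the dimensions of $F^+$ and $H^+$. For large n we have $d^+\ge6$, so in (11),
$$E\|\xi_i\|_{\mathbb H}^2\ge d^+/2-3/2\ge d^+/4 .$$
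Hence $E|P\xi|^2=\sum_iP_{ii}E\|\xi_i\|^2_{\mathbb H}\ge D^+d^+/4$. Lemma 2 with $\sigma^2=\Gamma^2=4\phi d^+$ gives $E|P\xi|^4\le C(D^+d^+)^2$. By the Paley–Zygmund inequality,
$$V\ge Dd/(8n)\ge c2^{l+l'\theta}/n$$
with conditional probability at least c. Averaging over the coefficients and the design proves the proposition. □

Suppose that μ has no bounded density. Then $2^{l'}\mu_{l'}(1)=\|f_{l'}\|_\infty$ increases to infinity with l′. Fix $T\ge1$. Let l be the largest level with $2^{-2l\alpha_1}\ge T\varepsilon_n$, and let l′ be the smallest level with $2^{l+l'\theta}/n\ge T\varepsilon_n$. Up to factors depending on T, both $2^l$ and $2^{l'}$ are of order $\varepsilon_n^{-1/(2\alpha_1)}=o(n)$. So Proposition 2 applies. Its middle term is $2^{-2l'\alpha_1}\|f_{l'}\|_\infty$, which eventually exceeds $T\varepsilon_n$. Thus $\liminf R_n^\otimes(\mu)/\varepsilon_n\ge cT$ for every T, which completes (i).

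If μ has an atom, then $\mu_{l'}(1)$ is bounded below. Choose the levels so that $2^{-2l\alpha_1}\asymp2^{-l'\nu}\asymp n^{-\beta}$. All three terms in Proposition 2 are then of order $n^{-\beta}$, which proves (ii). □
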